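# One Arm at a Time: The Exact Identification Boundary of Low-Rank Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit records one reward per round, so it never sees two arms respond to the same latent state. We ask when such data determine the rank-$r$ subspace of $\mathbb R^d$ that contains the reward parameter. Khosravi & Huo (2026) showed that the probes must span $\mathbb R^d$, and that isotropic probes from a separate sensing channel are enough. We settle what happens in between, for a learner with $n$ fixed arms and no model of the latent law.

**(i) The boundary.** For almost every set of arms and almost every instance, the rewards leave finitely many candidate subspaces when

$$\sum_{p\ge2}\Big(n-\tbinom{r+p-1}{p}\Big)_+\ \ge\ (r-1)(d-r),$$

and one more arm leaves exactly one. When the inequality fails, almost every instance with a regular density shares its reward laws exactly with a continuum of other subspaces.

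**(ii) Coverage alone.** Every spanning set of arms identifies almost every instance once $d$ exceeds

$$d^\star(r)=\Big\lceil\tfrac12\Big(\tbinom{2r+2}{r}-r^2-1\Big)\Big\rceil=5,\ 23,\ 97,\ 383,\dots\qquad(r=2,3,4,5,\dots),$$

and this is false for $d<d^\star(r)$. Above the threshold, principal component analysis is therefore possible from one coordinate per sample. The covariance of arms that are never observed together is identified too.

**(iii) Estimation.** With well-spread loadings and fixed $r$, coordinate probes reach error $O(\sqrt{d/m})$ from $m$ rewards. This is the dependence on $d$ and $m$ previously obtained with the sensing channel.

## 1 Introduction

A recommender shows one item to each visitor, and a trial gives one treatment to each patient. In both, the responses to all the options are often driven by a few latent traits. The traits are drawn afresh in every round, and only one response is recorded.

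Khosravi & Huo (2026) model this situation by

$$y_t=x_t^\top\theta_t+\varepsilon_t,\qquad \theta_t=Bw_t .$$

Here $w_t\in\mathbb R^r$ is the latent state, and $S=\operatorname{range}(B)$ stays fixed between change points. They ask when $S$ can be recovered, and call the answer the *identification boundary*. They prove that coverage, meaning probes that span $\mathbb R^d$, is necessary, and that isotropic probes are sufficient.

These two conditions are far apart. Coverage takes $d$ directions, while their estimator needs at least $d(d+1)/2$. They observe that coordinate probes reveal only the diagonal of the second moment, and they leave designs inside the action set to future work.

We show that the diagonals of higher moments hold the missing information. Take $r=2$ and no noise. Divide each arm's second and third moments by the square and the cube of its mean. The resulting points lie on one plane curve, whose coordinates are a quadratic and a cubic in one parameter. Such curves form a five-dimensional family. Five arms leave finitely many curves, a sixth selects one, and an arm's position on the curve gives its loading. This paper finds the exact count for every rank, dimension and number of arms.

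**Related work.** *Completion methods see several coordinates of each draw.* Deterministic conditions use $r+1$ coordinates (Pimentel-Alarcón et al., 2014). Statistical methods use two (Gonen et al., 2016; Cao et al., 2023), and one coordinate fails in the worst case (Gonen et al., 2016). *Quadratic sampling needs many directions.* It uses order $dr$ of them (Chen et al., 2015; Cai & Zhang, 2015). *Unknown-view tomography works in low dimension.* Goncharov (1988) and Basu & Bresler (2000) recover unknown viewing angles from relations among moments. That idea is our starting point.

**Contributions.**

- **Which sets of arms determine the subspace? (§2, Theorem 2.1).** One linear system decides this, up to finite ambiguity, for any finite design. If the design fails the test, the full reward laws fail as well.
- **How many arms does it take? (§2, Theorem 2.2).** We compute the threshold for almost every design. There are no exceptional triples $(n,d,r)$.
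- **When is coverage enough? (§2, Theorem 2.3).** The answer changes at $d^\star(r)\sim 2\cdot4^r/\sqrt{\pi r}$. An unknown noise law moves this threshold by at most a factor $1+o(1)$ (Proposition 2.4).
- **Is a sensing channel needed for the rate? (§3–4, Theorem 4.1).** Coordinate probes attain the rate $\sqrt{d/m}$.

Table 1 and Appendix A compare these results with earlier ones.

**Table 1: What is needed to recover the subspace.**

| Work | Seen per latent draw | Probe directions |
|---|---|---|
| Pimentel-Alarcón et al. | $r+1$ coordinates | coordinate axes |
| Gonen et al.; Cao et al. | two coordinates | coordinate axes |
| Chen et al.; Cai & Zhang | one scalar | order $dr$, random |
| Khosravi & Huo | one scalar | at least $d(d+1)/2$, isotropic |
| **This paper** (almost every instance) | one scalar | exact threshold (5); **coordinate axes** if $d>d^\star(r)$ |

## 2 Setting and Arm-Based Identification

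**Low-rank model.** Let $2\le r<d\le n$. Rank one is left out because a nonzero mean already spans $S$. A *design* is a list of pairwise non-parallel arms $u_1,\dots,u_n$ that span $\mathbb R^d$. In each round the learner picks an arm $x_t$, possibly adaptively, and sees $y_t=x_t^\top\theta_t+\varepsilon_t$.

Within a segment the $\theta_t$ are i.i.d., as in the constant-mean model of Khosravi & Huo. Their law is the *instance*. It has finite moments of all orders, and its support spans a subspace $S$ of dimension at most $r$. The noise is i.i.d., centered, independent of everything else, and has finite moments of all orders. Its law is known, except in Proposition 2.4(b).

**Twins.** A *twin* of an instance is an instance with a different subspace and the same reward law on every arm. By induction over rounds, every learner's transcript has the same law under both. We call an instance

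- *identified* if it has no twin;
- *finitely identified* if its twins lie on finitely many subspaces;
- *hidden* if it has twins on a continuum of subspaces.

An instance is *regular* if it has a continuous density on an $r$-dimensional $S$ that is positive exactly on an open ellipsoid.

**Moment identities.** For a basis $B\in\mathbb R^{d\times r}$ of $S$,

$$F_p(u):=\mathbb E(u^\top\theta)^p=f_p(B^\top u),\qquad f_p(z):=\mathbb E(z^\top w)^p .\tag{1}$$

Each $f_p$ is a form of degree $p$ in $r$ variables. These forms make up a space of dimension

$$D_p:=\binom{r+p-1}{p}.$$

The map $\psi\mapsto\mathbb E\,\psi(\cdot+\varepsilon)$ is unitriangular on polynomials. So there is a polynomial $\psi_p$ with $\mathbb E\,\psi_p(x+\varepsilon)=x^p$, and the reward law of arm $i$ determines $F_p(u_i)$.

**Almost every instance.** Let $\mathcal X_h$ be the manifold of tuples $(S,F_1,\dots,F_h)$ with $\dim S=r$ and $F_p=f_p(B^\top\cdot)$ for arbitrary forms $f_p$. A claim holds for *almost every instance* if, for some $h$, it holds whenever the instance's tuple avoids a fixed null subset of $\mathcal X_h$. Nothing else about the law is restricted. The tuples of regular instances fill a nonempty open set (see Step 2 of Lemma B.1).

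**Rigidity.** Choose coordinates with $S=\mathbb R^r\times\{0\}$, and write $u_i=(z_i,a_i)\in\mathbb R^r\times\mathbb R^{d-r}$. Moving $S$ replaces $z_i$ by $z_i+Ma_i$ for an $r\times(d-r)$ matrix $M$. This move, together with changes $g_p$ of the forms $f_p$, preserves the observed moments to first order exactly when

$$g_p(z_i)+\nabla f_p(z_i)^\top Ma_i=0,\qquad i\le n,\quad p\le h.\tag{2}$$

A design is *$h$-rigid* if (2) forces $M=0$ at almost every point of $\mathcal X_h$. It is *rigid* if it is $n$-rigid.

**Theorem 2.1 (Criterion for any design).** *If a design is rigid, almost every instance is finitely identified. If it is not, almost every regular instance is hidden, and the twins can be taken bounded.*

**The identification boundary.** The mean fixes one direction of $S$ and leaves $(r-1)(d-r)$ unknowns. Order $p$ supplies $n$ numbers and brings $D_p$ new unknowns. This suggests the condition

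$$\sum_{p=2}^{h}(n-D_p)_+\ \ge\ (r-1)(d-r).\tag{3}$$

The $D_p$ increase with $p$, and

$$\sum_{p=2}^hD_p=\binom{r+h}{r}-r-1.\tag{4}$$

So the least $n\ge d$ that satisfies (3) for some $h$ is

$$n^\star(d,r)=\max\left\{d,\ \min_{h\ge2}\left\lceil\frac{(r-1)(d-r)+\binom{r+h}{r}-r-1}{h-1}\right\rceil\right\}.\tag{5}$$

The count could fail in either direction. The equations might be dependent, or the reward laws might say more than these equations do. We prove that neither happens.

**Theorem 2.2 (The boundary).** *Almost every design is $h$-rigid if (3) holds, and almost no design is if (3) fails. Moreover, for almost every design:*

1. *If $n<n^\star$, almost every regular instance is hidden.*
2. *If $n=n^\star$, almost every instance is finitely identified.*
3. *If $n>n^\star$, almost every instance is identified, and so is each $F_p$ with $D_p\le n$.*

**Theorem 2.3 (Coverage).** *Let $d^\star(r)=\big\lceil\frac12\big(\binom{2r+2}{r}-r^2-1\big)\big\rceil$.*

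1. *If $d>d^\star(r)$, every design identifies almost every instance, together with its covariance. Moments up to order $r+2$ suffice.*
2. *If $d=d^\star(r)$, every design finitely identifies almost every instance.*
3. *If $d<d^\star(r)$, every basis of $\mathbb R^d$ leaves almost every regular instance hidden.*

**Proposition 2.4 (Gaussian states and unknown noise).**

(a) *Let $n_2=(r-1)(d-r)+D_2$, which exceeds $d$, and take almost any design. If $n<n_2$, almost every Gaussian instance is hidden. If $n>n_2$, almost every pair of first and second moments gives an identified instance, whatever the higher moments are.*

(b) *If $d\ge\binom{2r+1}{r}$, every design identifies almost every instance even when twins may use a different centered noise law.*

**Reading the boundary.** Part (a) says that Gaussian states are the hardest case, and that second moments alone need about $dr$ arms. In part (b), $\binom{2r+1}{r}/d^\star(r)\to1$ as $r\to\infty$.

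The boundary also decides whether motion of the subspace is visible. From a hidden instance, the environment can switch among twins at arbitrary rounds while the rewards remain exactly stationary. From an identified instance, every change of subspace changes the reward law of some arm.

Finally, let the coordinates of $\theta$ be the potential outcomes of $d$ treatments. A randomized trial normally cannot identify the variance of an individual effect $\theta(i)-\theta(j)$ (Heckman et al., 1997). By Theorem 2.3 it does so for almost every rank-$r$ population once $d>d^\star(r)$.

## 3 Algorithm

**Design challenges.** *Cross moments are never sampled.* They have to be inferred from the requirement that one subspace explain all orders. *A global fit may deteriorate as $d$ grows.* We therefore fit a fixed number of anchor arms and place the other arms one at a time.

Let $\|F\|$ be the supremum of $|F|$ on the unit sphere.

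> **Algorithm 1. Diagonal moment matching**
>
> **Input:** arms $u_1,\dots,u_n$, rank $r$, a bound $S_w$ on $\|\theta\|$, pulls per arm $N$.
>
> 1. Let $h$ be the largest order with $D_h\le n$.
> 2. Pull each arm $N$ times. Let $\widehat\Phi_{ip}$ be the average of $\psi_p(y_t)$ over the pulls of arm $i$.
> 3. Return a minimizer $(\widehat S,\widehat F_1,\dots,\widehat F_h)\in\mathcal X_h$ of $\sum_{i,p}(F_p(u_i)-\widehat\Phi_{ip})^2$ subject to $\|F_p\|\le S_w^p$.

**Anchored variant (coordinate arms).** Let $d\ge d_0:=\max\{d^\star(r)+1,D_{2r}\}$. Take $w$ to be the first $r$ coordinates of $\theta$. Then $\theta=Zw$ for a matrix $Z$ with rows $z_i^\top$. The variant is given $c>0$ with $c\le\|z_i\|\le1/c$ for all $i$.

It pulls every arm $N$ times and runs Algorithm 1 on the first $d_0$ coordinates, the *anchors*. Restricting the fitted forms to the first $r$ coordinates gives $\widehat f=(\widehat f_1,\dots,\widehat f_{2r})$. For each arm it then sets

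$$\widehat z_i\in\arg\min_{c\le\|z\|\le1/c}\ \sum_{p\le2r}\big(\widehat f_p(z)-\widehat\Phi_{ip}\big)^2 .$$

It returns an $r$-dimensional subspace that contains $\operatorname{range}(\widehat Z)$. The size of each optimization problem depends only on $r$.

## 4 Estimation Guarantees

**Assumptions.** All rounds come from one segment, and the bounds given to the algorithm are valid. For the anchored variant, $S_w$ needs to bound only the anchor coordinates. Let $\Pi$ and $\widehat\Pi$ be the orthogonal projectors onto the true and the estimated subspace.

**Theorem 4.1.**

1. *Take almost any design with $n>n^\star$, or any basis with $d>d^\star(r)$. For almost every instance there is $C$ such that, for all $N$, Algorithm 1 satisfies*
$$\mathbb E\Big[\|\widehat\Pi-\Pi\|_F^2+\sum_{p\le h}\|\widehat F_p-F_p\|^2\Big]\le \frac CN .$$
2. *Take coordinate arms with $d\ge d_0$ and $Z^\top Z\succeq c\,d\,I_r$. For almost every law of the anchors, the anchored variant with $m=dN$ rewards satisfies*
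$$\mathbb E\|\widehat\Pi-\Pi\|_F^2\le C\,\frac dm .$$
*Here $C$ depends only on the anchor law, the noise law, $S_w$ and $c$.*

**Reading the bound.** In part 2 each arm's signal has constant size. This is the scale of the norm-$\sqrt d$ probes of Khosravi & Huo, and the dependence on $d$ and $m$ matches their identification rate. Their constant is explicit and requires only an eigenvalue bound. Ours depends on the instance.

## 5 The Boundary at Concrete Sizes

Table 2 evaluates the formulas at four sizes from the experiments of Khosravi & Huo. The entries are exact counts, not simulations.

**Table 2: Number of probe directions.**

| $(d,r)$ | Isotropic design, at least | Second moments, $n_2$ | All moments, $n^\star$ |
|---|---|---|---|
| $(100,3)$ | 5,050 | 200 | **100** |
| $(55,5)$ | 1,540 | 215 | **107** |
| $(200,5)$ | 20,100 | 795 | **248** |
| $(105,10)$ | 5,565 | 910 | **565** |

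## 6 Conclusion

For generic arms and instances, inequality (3) is the identification boundary of a single-play low-rank bandit. Coverage becomes sufficient when the rank falls below roughly $\frac12\log_2d$.

**Limitations and future work.** The results exclude a null set of moment tuples, and the constants in Theorem 4.1 can be large near that set. At $n=n^\star$ we prove only finite ambiguity. Specially structured designs with $n>d$ are decided by Theorem 2.1, and they need not follow the count. The twins we construct lie near the true subspace, and they rely on independence across rounds. The fit in Algorithm 1 is nonconvex, and we claim no new regret bound. Explicit constants and a practical solver remain open.

## A Related Work in Detail

**Tomography.** The reward law of arm $i$ is a noisy projection of the latent law along the unknown vector $B^\top u_i$. In this language, (1) is the Helgason–Ludwig consistency condition (Natterer, 1986). Basu & Bresler (2000) use it to prove uniqueness for unit directions in the plane. Our directions have unknown lengths and lie in any dimension. The differential operator in Step 3 of Lemma B.1 is the classical source of functions invisible in finitely many views (Smith et al., 1977). Vandermeulen (2026) studies known directions under a mixture notion of rank.

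**Algebraic identifiability.** Jacobian tests for finite ambiguity are standard. So is removing that ambiguity with one more generic measurement (Bandeira et al., 2023; Breiding et al., 2023). These tools already give the case $h=2$, where each arm contributes one equation. For $h>2$ each arm contributes several equations, and their independence has to be proved. Our proof borrows a principle from the theory of secant varieties: dependent conditions force an unexpectedly large locus through all the points (Chiantini & Ciliberto, 2002).

**Potential outcomes.** Carneiro et al. (2003) identify joint laws of potential outcomes through a factor model with additional measurements on each unit. Theorem 2.3 uses no additional measurements.

## B Proofs

Section B.1 collects standard facts. Section B.2 turns equal moments into equal laws and proves Theorem 2.1. Sections B.3 and B.4 prove the count (3). Section B.5 proves uniqueness, B.6 proves Proposition 2.4, and B.7 proves Theorem 4.1.

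### B.1 Preliminaries and notation

Put $s=r-1$ and $e=d-r$. Algebraic arguments take place over $\mathbb C$, and *generic* means outside a proper algebraic subset. The complex $\mathcal X_h$ is a vector bundle over the Grassmannian, so it is smooth and irreducible. A proper algebraic subset meets its real points in a null set. Define

$$\Phi_h(S,F_1,\dots,F_h)=\big(F_p(u_i)\big)_{i\le n,\ p\le h}.$$

System (2) describes the kernel of $d\Phi_h$. It forces $M=0$ exactly when its rank exceeds by $re$ the rank of its restriction to $M=0$. Both ranks are generically constant. So this property either holds generically or fails generically.

We use four standard facts (Hartshorne, 1977; Eisenbud, 1995).

**(F1)** For a dominant morphism $X\to Y$ of irreducible varieties, every component of every fiber has dimension at least $\dim X-\dim Y$, with equality for generic fibers. In particular, given a dense open set in $X$, every component of a generic fiber meets it. For any morphism, the local fiber dimension is upper semicontinuous on the source.

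**(F2)** Let $Y$ be $\mathbb C^r$ or a reduced hypersurface in $\mathbb C^r$. A function regular on $Y$ off a closed subset of codimension at least two in $Y$ is the restriction of a polynomial. This holds because $Y$ is Cohen–Macaulay.

**(F3)** Forms whose only common zero is the origin define a finite morphism. Two finite birational morphisms from $\mathbb C^r$ onto the same variety differ by a unique automorphism of $\mathbb C^r$, since both are normalizations.

**(F4)** On a $D$-dimensional space of polynomials, evaluation at $n$ generic points has rank $\min\{n,D\}$.

**Arithmetic of the threshold.** Let $b=\binom{2r+2}{r}$ and $x_r=(b-r^2-1)/2$, so that $d^\star(r)=\lceil x_r\rceil$. By (4),

$$\sum_{p=2}^{r+2}(n-D_p)=(r-1)(n-r)+2(n-x_r).\tag{6}$$

We have $D_{r+2}=br/(2r+2)$ and $D_{r+3}=br/(r+3)$. Hence

$$D_{r+2}\le x_r\le D_{r+3}.\tag{7}$$

The left inequality is equivalent to $b\ge(r+1)(r^2+1)$. This is an equality at $r=2$, and each increment of $r$ multiplies its left side by more than three and its right side by less than three. The right inequality follows from $D_{r+3}\ge b/2$ for $r\ge3$, and reads $5\le6$ for $r=2$.

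### B.2 From moments to laws

**Lemma B.1 (Realization).** *Let $w$ have a continuous density $\varphi$ on $\mathbb R^r$ that is positive exactly on an open ball $\Omega$. Let $f_p$ be its moment forms, and let $z_1,\dots,z_n$ be pairwise non-parallel. Suppose that $z_i^\tau\to z_i$ and $f_p^\tau\to f_p$ as $\tau\to0$, where the $f_p^\tau$ are real forms of degree $p$ with*

$$f_p^\tau(z_i^\tau)=f_p(z_i),\qquad i\le n,\quad 1\le p\le n-2 .$$

*Then for small $\tau$ there is a bounded random vector $w^\tau$ with a density such that $(z_i^\tau)^\top w^\tau$ has the law of $z_i^\top w$ for every $i$.*

*Proof.* For a compactly supported function $\phi$, let $\mathcal R_z\phi$ be the density of the image of $\phi(w)\,dw$ under $w\mapsto z^\top w$.

*Step 1: match the ends of each marginal.* The function $z_i^\top w$ has one maximizer and one minimizer on $\overline\Omega$. These $2n$ points are distinct. Choose smooth cutoffs $\chi_i$ with disjoint compact supports, with $\chi_i=1$ near the two points of index $i$. Set

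$$\Psi_\tau(w)=w+\sum_i\chi_i(w)\,\frac{(z_i-z_i^\tau)^\top w}{\|z_i^\tau\|^2}\,z_i^\tau .$$

Then $\Psi_\tau\to\mathrm{id}$ in $C^1$, so $\Psi_\tau$ is a diffeomorphism for small $\tau$. The density $\varphi_\tau$ of $\Psi_\tau(w)$ is continuous, has support in a fixed compact set, and tends to $\varphi$ uniformly. Therefore the continuous functions

$$\gamma_i=\mathcal R_{z_i}\varphi-\mathcal R_{z_i^\tau}\varphi_\tau$$

tend to zero uniformly.

Where $\chi_i=1$ we have $(z_i^\tau)^\top\Psi_\tau(w)=z_i^\top w$. On the rest of $\overline\Omega$, for small $\tau$, both sides stay in a fixed compact subinterval $I_i$ of the open interval $z_i^\top\Omega$. So $\gamma_i$ is supported in $I_i$.

*Step 2: match the low moments.* Let $\tilde f_p^\tau$ be the moment forms of $\varphi_\tau$. Then $\int\gamma_i=0$, and the hypothesis gives

$$\int y^p\gamma_i(y)\,dy=(f_p^\tau-\tilde f_p^\tau)(z_i^\tau),\qquad1\le p\le n-2 .$$

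Fix a smooth nonzero $\beta\ge0$ with compact support in $\Omega$. The Gram matrix of monomials under the weight $\beta$ is invertible. So there is a polynomial $Q_\tau\to0$ of degree at most $n-2$ such that $Q_\tau\beta$ has mass zero and moment forms $f_p^\tau-\tilde f_p^\tau$.

Replace $\gamma_i$ by $\gamma_i-\mathcal R_{z_i^\tau}(Q_\tau\beta)$, enlarging $I_i$ inside $z_i^\top\Omega$ if needed. The moments of $\gamma_i$ of orders $0,\dots,n-2$ now vanish. Its $(n-1)$-fold primitive $\Gamma_i$ is therefore supported in $I_i$ and tends to zero in $C^{n-1}$.

*Step 3: correct one marginal at a time.* Fix a smooth $\omega\ge0$ with compact support in $\Omega$ such that $\mathcal R_{z_i}\omega>0$ on $I_i$ for all $i$. A bump on a slightly smaller concentric ball will do. Put

$$\phi_i(w)=\omega(w)\,\frac{\Gamma_i}{\mathcal R_{z_i^\tau}\omega}\big((z_i^\tau)^\top w\big),$$

where the quotient is zero off $I_i$. Then $\mathcal R_{z_i^\tau}\phi_i=\Gamma_i$, and $\phi_i\to0$ in $C^{n-1}$.

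For $l\ne i$ choose $v_{il}$, bounded as $\tau\to0$, with $(z_i^\tau)^\top v_{il}=1$ and $(z_l^\tau)^\top v_{il}=0$. Let $\eta_i=\big(\prod_{l\ne i}\partial_{v_{il}}\big)\phi_i$. Since $\mathcal R_z\partial_v\phi=(z^\top v)(\mathcal R_z\phi)'$,

$$\mathcal R_{z_i^\tau}\eta_i=\gamma_i,\qquad \mathcal R_{z_l^\tau}\eta_i=0\quad(l\ne i).$$

So $\varphi_\tau+Q_\tau\beta+\sum_i\eta_i$ has all the required marginals. The corrections tend to zero uniformly. They are supported in a fixed compact subset of $\Omega$, on which $\varphi$ is bounded away from zero. The sum is thus a probability density for small $\tau$. ∎

**Proof of Theorem 2.1.** Suppose the design is rigid. By (F1), each component of a generic fiber of $\Phi_n$ meets a dense open set on which (2) forces $M=0$. The map to the Grassmannian then has zero differential on a dense subset of that component, so it is constant there. A fiber has finitely many components. Every twin, paired with any $r$-dimensional subspace containing its support, gives a point of the fiber. This proves finite identification.

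Suppose the design is not rigid. At almost every real point of $\mathcal X_n$, three things hold: $d\Phi_n$ has locally constant rank, (2) has a real solution with $M\ne0$, and the $z_i$ are pairwise non-parallel. The constant rank theorem gives a smooth real curve $(M(\tau),f^\tau)$ in the fiber, with $M(0)=0$ and $M'(0)\ne0$.

For a regular instance, choose the coordinates so that its ellipsoid is a ball. Apply Lemma B.1 with $z_i^\tau=z_i+M(\tau)a_i$. The vector $\theta^\tau=(w^\tau,M(\tau)^\top w^\tau)$ has the original reward laws. Its subspace is the graph of $M(\tau)^\top$, and these graphs are distinct for small $\tau$. ∎

### B.3 Gradients of generic forms

Fix $f_1\ne0$ and let $H=\ker f_1$, which has dimension $s$. Let $J_j(z)$ be the matrix with rows $\nabla f_2(z)^\top,\dots,\nabla f_{j+1}(z)^\top$. For a subspace $R\subseteq H$ of dimension $\rho\ge1$, put

$$\mathcal Y_j(R)=\{([v],[z])\in\mathbb PR\times\mathbb P^{s}:\ J_j(z)v=0\}.$$

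The next lemma has to hold for every $R$ at once, because $R$ will later depend on the forms.

**Lemma B.2.** *For generic forms and every $R$,*

$$\dim\mathcal Y_j(R)\le\rho-1+s-j,$$

*where a negative bound means that the set is empty, in each of these cases:*

- (i) $j\le s$;
- (ii) $\rho=s$ *and* $j\le s+2$;
- (iii) $(j,\rho)=(s+1,s-1)$ *and* $s\ge3$.

*In these cases, if $\rho\le j$, the set of $z\in\mathbb C^r$ at which $J_j(z)|_R$ is not injective has codimension at least $\min\{r,\,j-\rho+1\}$.*

*Proof.* The last claim follows by projecting to $[z]$ and taking the cone. Each dimension bound is a Zariski-open condition on the forms, by (F1) and the completeness of projective varieties. So it is enough to show that each bound can be met.

Choose the forms in order, and suppose that the bound holds for $j-1$. Every component $X$ of $\mathcal Y_{j-1}(R)$ then has dimension exactly $\rho+s-j$, since the set is cut out by $j-1$ equations. A form $f$ of degree $j+1$ fails for $R$ only if $\partial_vf(z)$ vanishes on some such $X$. The subspaces $R$ make up a family of dimension $\rho(s-\rho)$. So a generic $f$ works for all $R$ provided that

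$$\text{vanishing on any such }X\text{ imposes more than }\rho(s-\rho)\text{ linear conditions on }f.\tag{8}$$

*Case (i).* By fibering over $[v]$, it suffices to treat $\rho=1$. Then $X$ has dimension $s-j+1$. The map $f\mapsto\partial_vf$ is onto the forms of degree $j$. A linear projection maps $X$ onto $\mathbb P^{s-j+1}$, so the restrictions of these forms to $X$ span at least $\binom{s+1}{j}\ge s+1$ dimensions. This gives (8).

*Case (ii).* Here $\rho(s-\rho)=0$, and each point imposes a nonzero condition.

*Case (iii).* We may assume that (i) holds. We may also assume that $J_s(z)|_H$ has rank at least two for every $z\ne0$. Indeed, for fixed $z\ne0$ this matrix is a surjective linear function of the forms, and rank at most one has codimension $(s-1)^2>s=\dim\mathbb P^s$.

Now $\dim X=s-2\ge1$. The point $[z]$ is not constant on $X$, since otherwise $X=\mathbb PR\times\{[z]\}$ and $J_s(z)|_H$ would have rank at most one.

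The functional $f\mapsto\partial_vf(z)$ corresponds to the product $vz^{s+1}\in\operatorname{Sym}^{s+2}\mathbb C^r$. By unique factorization, the morphism $([v],[z])\mapsto[vz^{s+1}]$ is injective. If (8) fails, the image of $X$ has dimension $s-2$ and lies in a projective space of dimension $s-2$, so it fills that space. We then get a relation

$$v_1z_1^{s+1}+v_2z_2^{s+1}=v_3z_3^{s+1}$$

with $z_1,z_2$ non-parallel. After swapping the indices 1 and 2 if needed, $z_1$ is not parallel to $z_3$ either.

Take linear forms $\ell_2,\ell_3$ with $\ell_i(z_i)=0\ne\ell_i(z_1)$. Let $f=\ell_2^2\ell_3^2\,q$ with $q$ a form of degree $s-2\ge1$. Then $\nabla f$ vanishes at $z_2$ and $z_3$. If $v_1\parallel z_1$, choose $q(z_1)\ne0$. Otherwise choose $q(z_1)=0\ne\partial_{v_1}q(z_1)$. In both cases $\partial_{v_1}f(z_1)\ne0$, which contradicts the relation. ∎

### B.4 The count

This section proves the first sentence of Theorem 2.2. The arms span $\mathbb C^d$, so the equations of order one in (2) say that $g_1=0$ and $\operatorname{range}(M)\subseteq H$. This leaves $se$ unknowns in $M$.

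**Necessity.** By (F4), for generic $z_i$, solvability for $g_p$ imposes at most $(n-D_p)_+$ linear conditions on $M$. If (3) fails, some $M\ne0$ satisfies all of them.

**Sufficiency.** It is enough to treat the least $h$ for which (3) holds. Then

$$n>D_h,\qquad se+\sum_{p=2}^hD_p\le n(h-1).\tag{9}$$

By (6) and (7), $h\le r+2$. If $r=2$ then $h\le3$, because $n>D_4=5$ gives $(n-3)+(n-4)\ge d-2$.

Fix forms as in Lemma B.2. We show that (2) has only the zero solution for generic arms. This is an open condition on the arms and the instance together, so the claim then follows by Fubini's theorem.

Suppose instead that the generic solution space has dimension $\kappa\ge1$. Let $G\subset(\mathbb C^d)^n$ be the dense open set on which this dimension is $\kappa$, the arms span $\mathbb C^d$, and no nonzero form of degree at most $h$ vanishes at all the $z_i$. The solutions make up a vector bundle over $G$. On this bundle, $M$ and the arms determine every $g_p$.

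Let $\rho\ge1$ be the largest rank of $M$ on the bundle, and let $\mathcal K$ be the open subset on which it is attained. Then $\mathcal K$ is irreducible of dimension $nd+\kappa$. It dominates $G$ and is preserved by permutations of the arms. Write $R=\operatorname{range}(M)$.

*Step 1: select the orders.* Let $j=\min\{h-1,\rho+2\}$, except that $j=\min\{h-1,2\}$ when $(s,\rho)=(2,1)$. Put $g=(g_2,\dots,g_{j+1})$. The variety $\Xi$ of pairs $(M,g)$ with $\operatorname{rank}M=\rho$ satisfies

$$\dim\Xi=\rho(e+s-\rho)+\sum_{p=2}^{j+1}D_p\ \le\ nj.\tag{10}$$

There are three cases to check.

- If $j=h-1$, this follows from (9).
- If $j=\rho+2<h-1$, the first term is at most $\rho n$. The sum is at most $\binom{r+h-1}{r}=\frac hrD_h\le2n$.
- In the remaining case $r=3$, $\rho=1$, $j=2$ and $n>D_4=15$. The dimension is $d+14\le2n$.

Let $E(R)$ be the set of $z$ at which $J_j(z)|_R$ has rank below $\min\{j,\rho\}$. If $\rho\le j$, our choice of $j$ puts us in one of the cases of Lemma B.2. Also, $j=\rho+2$ forces $h\ge4$ and hence $r\ge3$. If $\rho>j$, we apply case (i) to a $j$-dimensional subspace of $R$. Altogether,

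$$\operatorname{codim}E(R)\ \ge\ 1+(j-\rho)_+ .\tag{11}$$

*Step 2: the arms avoid $E(R)$.* The condition $z_i\in E(R)$ is closed on $\mathcal K$. If it held on all of $\mathcal K$ for one $i$, symmetry would give it for every $i$. A dense set of tuples $(z_1,\dots,z_n)$ would then lie in $\bigcup_RE(R)^n$. That union has dimension at most

$$\rho(s-\rho)+n(r-1)<nr,$$

because $n>D_2>s^2/4$. So at a generic point of $\mathcal K$, no $z_i$ lies in $E(R)$.

*Step 3: the zero set is too large at every arm.* For $(M,g)\in\Xi$ let

$$V(M,g)=\{(z,a)\in\mathbb C^d:\ g(z)+J_j(z)Ma=0\}.$$

On $\mathcal K$ this set contains every arm. By (F1), the condition

$$\dim_{u_i}V(M,g)\ge d-j+1\tag{12}$$

is closed on $\mathcal K$. If it failed somewhere for one $i$, then by symmetry and irreducibility it would fail for all $i$ on a dense open subset. On that subset the fibers of $\mathcal K\to\Xi$ would have dimension at most $n(d-j)$. With (10) this gives $\dim\mathcal K\le nd$, which is false. So (12) holds on all of $\mathcal K$ for every $i$.

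*Step 4: a large zero set forces $M=0$.* Fix a point of $\mathcal K$ as in Step 2, and put

$$Y^\circ=\{z\notin E(R):\ g(z)\in J_j(z)R\}.$$

This set is closed in $\mathbb C^r\setminus E(R)$ and invariant under nonzero scaling. Off $E(R)$, the set $V(M,g)$ projects onto $Y^\circ$ with fibers of dimension $e-\min\{j,\rho\}$. So (12) gives

$$\dim_{z_i}Y^\circ\ge r+1-(j-\rho)_+\qquad\text{for all }i .$$

Hence $j\in\{\rho+1,\rho+2\}$.

Let $Y$ be the closure of the union of the components of $Y^\circ$ of codimension at most one. It is a cone that contains every $z_i$. Either $Y=\mathbb C^r$, or $Y$ is a hypersurface and $j=\rho+2$. In both cases (11) shows that $E(R)\cap Y$ has codimension at least two in $Y$.

On $Y\setminus E(R)$ there is a unique $v(z)\in R$ with $g(z)=J_j(z)v(z)$. It is regular by Cramer's rule, so by (F2) it is the restriction of a polynomial map into $R$. Uniqueness and homogeneity give $v(\lambda z)=\lambda v(z)$. Since $Y$ is a cone, $v$ agrees on $Y$ with the linear part $L$ of that polynomial map.

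The equations at arm $i$ now read $J_j(z_i)(Lz_i+Ma_i)=0$. The matrix $J_j(z_i)$ is injective on $R$, so $Lz_i+Ma_i=0$ for all $i$. The arms span $\mathbb C^d$, so $M=0$. This contradicts $\rho\ge1$. ∎

### B.5 Proof of Theorems 2.2 and 2.3

**Theorem 2.2.** Since $D_p\ge p+1$, the terms of (3) with $p\ge n-1$ vanish. Parts 1 and 2 therefore follow from §B.4 and Theorem 2.1.

For part 3, use the first $n-1\ge n^\star$ arms and the least order $h$ for which they satisfy (3). By §B.4 their map $\Phi_h$ is generically an immersion, so its generic fibers are finite. Generically $F_2$ has rank $r$ and determines $S$. Every other point of the fiber thus differs from the true point in some form $F_p$. For almost every $u_n$, all these finitely many differences are nonzero at $u_n$. Fubini's theorem gives the uniqueness of $S$. Given $S$, (F4) determines each $F_p$ with $D_p\le n$. ∎

**Theorem 2.3, parts 2 and 3.** All bases are equivalent under a linear change of coordinates. So for $n=d$, what holds for almost every design holds for every basis. The function

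$$d\mapsto\sum_{p\ge2}(d-D_p)_+-(r-1)(d-r)$$

is convex, zero at $r$, and negative at $r+1$. It vanishes at $x_r$ by (6) and (7). Hence $n^\star(d,r)=d$ exactly when $d\ge d^\star(r)$. Every design contains a basis, so both parts follow.

**Theorem 2.3, part 1.** We may take $u_i$ to be the coordinate axes. Let $h=r+2$. Write a point of $\mathcal X_h$ as $(Z,f)$, where $Z$ is a $d\times r$ basis with rows $z_i^\top$ and $f=(f_1,\dots,f_h)$. The data are the points $f(z_i)\in\mathbb C^h$.

Call $f$ *good* if $f_2$ is nondegenerate, $f^{-1}(0)=\{0\}$, and $f^{-1}(f(z))=\{z\}$ for generic $z$. A generic $f$ is good whenever $h\ge r+1$. Only the last property needs an argument. For non-parallel $z,z'$, the equation $f(z)=f(z')$ imposes $h$ independent linear conditions on $f$. So for generic $f$,

$$\dim\{(z,z')\text{ non-parallel}:f(z)=f(z')\}\le2r-h<r.\tag{13}$$

Parallel points are separated by $f_1$ whenever $f_1(z)\ne0$. By (F3), a good $f$ is a finite birational morphism onto an irreducible $r$-dimensional variety $X_f=f(\mathbb C^r)$.

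Consider the first $d-1$ coordinates on their own. Since $d-1\ge x_r\ge D_{r+2}$, equation (6), §B.4 and (F4) show that their map $\Phi_h$ is generically an immersion. By (F1), its generic fiber is finite and consists of good points. These points give finitely many varieties $X_{f'}$. For almost every $z_d$, the point $f(z_d)$ lies on none of those that differ from $X_f$. We may also assume that $f^{-1}(f(z_i))=\{z_i\}$ for all $i$.

Now let $(Z',f')$ produce the same data on all $d$ arms. Its restriction to the first $d-1$ coordinates gives a point of the fiber above. That point is good, so the first $d-1$ rows of $Z'$ have rank $r$, and $f'$ is one of the candidates. Since $f(z_d)\in X_{f'}$, we get $X_{f'}=X_f$.

By (F3), $f=f'\circ\gamma$ for a unique automorphism $\gamma$ of $\mathbb C^r$. The map $z\mapsto\lambda^{-1}\gamma(\lambda z)$ satisfies the same identity, so $\gamma$ is linear. Finally, $f(\gamma^{-1}z_i')=f(z_i)$ gives $z_i'=\gamma z_i$ for all $i$. Thus $(Z',f')$ and $(Z,f)$ are the same point of $\mathcal X_h$. ∎

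### B.6 Proof of Proposition 2.4

**(a)** For $h=2$, condition (3) reads $n\ge n_2$. If $n>n_2$, the proof of Theorem 2.2(3) applies with $h=2$. If $n<n_2$, the constant rank argument of §B.2 gives a curve in the fiber of $\Phi_2$ that moves $S$. The latent covariance stays positive definite near the start of the curve. The Gaussian laws along the curve are then twins.

**(b)** Take coordinate arms and $h=r+1$. Let $f_p$ now denote the cumulant forms. Passing from moments to cumulants is an algebraic automorphism of $\mathcal X_h$, so it preserves null sets. The data are $f(z_i)+k$, where $k=(0,k_2,\dots,k_h)$ lists the unknown noise cumulants.

We first show that the first $d-1$ arms leave finitely many candidates. Let $Df$ be the $(r+1)\times r$ Jacobian of $f$. A kernel vector $(g,\dot k,\dot z_1,\dots,\dot z_{d-1})$ of the differential satisfies

$$g(z_i)+\dot k+Df(z_i)\dot z_i=0 .$$

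So $\Lambda(z)=\det[\,g(z)+\dot k,\ Df(z)\,]$ vanishes at $z_1,\dots,z_{d-1}$. The $r^2$-dimensional family $g=Df(z)Lz$, $\dot k=0$ gives $\Lambda=0$. The polynomials $\Lambda$ therefore make up a space of dimension at most

$$\binom{2r+1}{r}-1+r-r^2\le d-1 .$$

By (F4), $\Lambda\equiv0$.

By Lemma B.2(ii), $Df$ is injective off a set of codimension at least two. So (F2) gives $g+\dot k=Df\cdot v$ with $v$ polynomial. Evaluating the rows $p\ge2$ at $z=0$ gives $\dot k=0$. Homogeneity then makes $v$ linear, and $\dot z_i=-v(z_i)$. The kernel vector is thus only a change of basis of $S$. So the data map on $\mathcal X_h\times\mathbb C^r$ is generically an immersion.

Now repeat the proof of Theorem 2.3(1) with the varieties $X_f+k$. Add to the definition of *good* that $Df(z)$ has rank at least two for all $z\ne0$. This holds generically, because rank at most one has codimension $r(r-1)>\dim\mathbb P^{r-1}$. We obtain $f+k=(f'+k')\circ\gamma$ for an automorphism $\gamma$.

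The origin is the only point at which either Jacobian has rank at most one. So $\gamma(0)=0$ and $k=k'$, and the proof ends as before. The equations involve $k$ and $k'$ only through $k-k'$, so the exceptional set does not depend on the noise. ∎

### B.7 Proof of Theorem 4.1

**Part 1.** Embed the real $\mathcal X_h$ in Euclidean space by $(\Pi,F_1,\dots,F_h)$. The constraint set of Algorithm 1 is compact and contains the true point $x$. By §B.4, §B.5 and (F4), $d\Phi_h$ is injective at $x$, and no other point has the same image. It follows that

$$\|x'-x\|\le C_1\|\Phi_h(x')-\Phi_h(x)\|$$

on the constraint set. Near $x$ this is the immersion property, and away from $x$ it follows from compactness.

The minimizer $\widehat x$ satisfies $\|\Phi_h(\widehat x)-\Phi_h(x)\|\le2\|\widehat\Phi-\Phi_h(x)\|$. Each $\widehat\Phi_{ip}$ is an unbiased average of $N$ independent terms of finite variance. This proves part 1.

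**Part 2.** We first check that a generic $f=(f_1,\dots,f_{2r})$ is an injective immersion on $\mathbb R^r\setminus\{0\}$.

- The set in (13) has dimension at most zero and is invariant under scaling, so it is empty.
- If $f(\lambda z)=f(z)$ for a real $\lambda\ne1$, the $r$ generic forms of odd degree all vanish at $z$. So $z=0$.
- For fixed $z\ne0$, the matrix $Df(z)$ is a surjective linear function of $f$. A drop in its rank has codimension $r+1>\dim\mathbb P^{r-1}$, so generically it occurs nowhere.

By compactness, $\|z-z'\|\le C_2\|f(z)-f(z')\|$ on the shell $c\le\|z\|\le1/c$.

Let $\delta_0$ be the supremum of $\|\widehat f-f\|$ on the shell. Let $\delta_i$ be the distance between $(\widehat\Phi_{ip})_{p\le2r}$ and $f(z_i)$. Since $d_0\ge D_{2r}$, part 1 applied to the anchors gives $\mathbb E\delta_0^2\le C_3/N$. The signals $z_i^\top w$ are uniformly bounded, so we may also take $\mathbb E\delta_i^2\le C_3/N$ for every $i$.

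The definition of $\widehat z_i$ gives $\|f(\widehat z_i)-f(z_i)\|\le2\delta_0+2\delta_i$. Hence $\mathbb E\|\widehat Z-Z\|_F^2\le C_4\,d/N$. Since $(I-\widehat\Pi)\widehat Z=0$,

$$\|\widehat\Pi-\Pi\|_F^2=2\|(I-\widehat\Pi)\Pi\|_F^2\le\frac{2\|\widehat Z-Z\|_F^2}{\lambda_{\min}(Z^\top Z)} .$$

Taking expectations gives $2C_4/(cN)=C\,d/m$. ∎
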